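# On the Bit Cost of Positive Semi-Definiteness in Element-Wise Correlators of Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—The polarity coincidence correlator (PCC) always returns a positive semi-definite (PSD) matrix for three real signals, but not for four. This letter shows that the same threshold governs all digital correlators that work element by element. Each of $p$ sensors compresses an arbitrarily long record of real Gaussian samples into $k$ bits, in any way, and each correlation coefficient is computed from the two messages concerned. If the output must always be PSD, the best worst-case mean-square error per entry has order $1/k$ for $p=2,3$, where PCC attains this order, and order $(\log k)/k$ for every $p\ge4$. If the output need only be PSD with a fixed probability $1-\beta\in(0,1)$ under every correlation matrix, the best error is $(1-\beta+o(1))\log_2\min(p,k)/(4k)$ as $\min(p,k)\to\infty$.

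## I. Introduction and Preliminaries

PCC keeps one bit of each sample and computes each entry of a correlation matrix from two bit streams only. Its output need not be PSD, as reported by Devlin et al. [1]. Haddadi, Nayebi and Aref [2] located the failure exactly: a PSD output is guaranteed for at most three real or two complex signals. This leaves open whether a better quantizer, or a better correction than the sine law, could be as economical as PCC and remain PSD for larger arrays.

Estimation of a correlation from compressed data goes back to Zhang and Berger [3]. Hadar et al. [4] found the minimax error, of order $1/k$, when two parties exchange $k$ bits. Rahmani et al. [5] treat covariance matrices with a central decoder, and Dirksen et al. [6] bound the operator-norm error of PCC. In inner-product sketching, rounding a random projection finely costs an extra logarithmic factor in bits, which is removed in [7], [8]. These works do not determine the cost of requiring separately decoded entries to form a PSD matrix.

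We determine that cost for real Gaussian signals, with arbitrary encoders and pairwise decoders. A PSD guarantee costs at most a constant factor up to three sensors, and a logarithmic factor from the fourth sensor on. For large arrays the loss persists when a PSD output is required only with fixed probability, and we find its exact leading constant.

Sensor $i\in\{1,\dots,p\}$ observes $x_i\in\mathbb R^N$. The $N$ snapshots are iid $\mathcal N(0,R)$, where $R=(r_{ij})$ is an unknown, possibly singular, correlation matrix. A *$k$-bit correlator* consists of a record length $N$, a shared random seed $U$ independent of the signals, and measurable maps

$$M_i=f_i(x_i,U)\in\{1,\dots,2^k\},\qquad \hat r_{ij}=\hat r_{ji}=K_{ij}(M_i,M_j,U)\in[-1,1]\quad(i<j).$$

Its output is $\hat R=(\hat r_{ij})$, with $\hat r_{ii}=1$. There is no limit on $N$ or on computation. Its *risk* is $\sup_R\max_{i<j}E(\hat r_{ij}-r_{ij})^2$. The correlator is

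- *guaranteed* if $\hat R\succeq0$ for all inputs and seeds;
- *$\beta$-valid* if $\Pr(\hat R\succeq0)\ge1-\beta$ for every $R$;
- *$(\epsilon,\delta)$-accurate* if $\Pr(|\hat r_{ij}-r_{ij}|>\epsilon)\le\delta$ for all $R,i,j$.

A *standard vector* has law $\mathcal N(0,I_N)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_s$ for the Euclidean, operator and $L^s$ norms. Mutual information and Kullback–Leibler divergence are in nats.

We use three known inequalities. First, a law with mean $m$ has divergence at least $|m|^2/2$ from $\mathcal N(0,I_N)$. Second, if an event has probability at least $a$ under $P$ and at most $\delta$ under $P'$, then

$$\mathrm{KL}(P\|P')\ge a\ln(1/\delta)-\ln2. \tag{1}$$

Third, if $G$ and $\xi$ are standard and $\xi$ is independent of $(G,V)$, then

$$I\big(V;\sqrt\lambda\,G+\sqrt{1-\lambda}\,\xi\big)\le\lambda\,I(V;G),\qquad0\le\lambda\le1. \tag{2}$$

This strong data-processing inequality follows from the Gaussian logarithmic Sobolev inequality [9]. Inequalities of this type also underlie [4] and [5].

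Our lower bounds split a signal into layers of decreasing amplitude. The device is a discrete version of the incremental channel [10] and of stochastic localization [11]. Fix $0<\alpha<1$, let $W_0,W_1,\dots$ be independent standard vectors, and put

$$t_j=(1-\alpha)^j,\qquad G_j=\sqrt\alpha\sum_{l\ge0}\sqrt{t_l}\,W_{j+l}.$$

Each $G_j$ is standard. For $j\ge1$,

$$G_0=\sqrt{1-t_j}\,Y_j+\sqrt{t_j}\,G_j, \tag{3}$$

where $Y_j$ is a standard vector determined by $W_0,\dots,W_{j-1}$. Let $M$ be a $k$-bit function of $G_0$, and set $V_j=(M,W_0,\dots,W_{j-1})$ and $m_j=I(W_j;V_j)$. The chain rule gives

$$\sum_{j\ge0}m_j\le k\ln2. \tag{4}$$

Also, $W_j-\sqrt\alpha\,G_j$ is independent of $(G_j,W_0,\dots,W_{j-1})$, and hence of $(G_j,V_j)$.

## II. Main Result

**Theorem 1.** *Let $0<\epsilon\le2^{-11}$ and $0<\delta\le1/100$. Up to absolute constant factors, the least $k$ for which a guaranteed $(\epsilon,\delta)$-accurate $k$-bit correlator exists is*

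$$\frac{\ln(1/\delta)}{\epsilon^2}\quad\text{for }p=2,3,\qquad\qquad\frac{\ln(1/\delta)}{\epsilon^2}\,\ln\frac1\epsilon\quad\text{for every }p\ge4.$$

*As $k\to\infty$, the optimal risk of a guaranteed $k$-bit correlator has order $1/k$ for $p=2,3$ and order $(\ln k)/k$ for $p\ge4$.*

For the second theorem, put

$$\Lambda=\min(p,k),\qquad\sigma^2=\frac{\log_2\Lambda}{4k}.$$

**Theorem 2.** *Fix $0<\beta<1$. As $\Lambda\to\infty$, the infimum of the risk over $\beta$-valid $k$-bit correlators is*

$$(1-\beta+o(1))\,\sigma^2.$$

*If $p\ge k$, the infimum over guaranteed correlators is $(1+o(1))\sigma^2$.*

This section settles $p\le3$ and proves all upper bounds. Section III proves the remaining lower bounds. The lower bounds on risk in Theorem 1 follow from those on $k$, because a correlator of risk $\mathcal E$ is $(10\sqrt{\mathcal E},1/100)$-accurate.

### A. Two and Three Sensors

PCC takes $N=k$ and outputs $\hat r_{ij}=\cos(\pi\hat q_{ij})$, where $\hat q_{ij}$ is the fraction of sign disagreements. By the arcsine law, $E\hat q_{ij}=\arccos(r_{ij})/\pi$. The risk is therefore at most $\pi^2/(4k)$, and Hoeffding's inequality gives

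$$\Pr(|\hat r_{ij}-r_{ij}|>\epsilon)\le2e^{-2k\epsilon^2/\pi^2}.$$

By [2], PCC is guaranteed for $p\le3$.

The matching lower bound is the argument of [4]. The divergence between the laws of $(M_1,M_2,U)$ at $r_{12}=3\epsilon$ and at $r_{12}=0$ is $I(M_1;M_2\mid U)$. By (2), this is at most $9\epsilon^2k\ln2$. Applying (1) to the event $\hat r_{12}>\epsilon$ gives $k\ge c\,\epsilon^{-2}\ln(1/\delta)$.

### B. A Guaranteed Correlator for Any Number of Sensors

Let $v_i=x_i/|x_i|$ and $N=\lceil C\epsilon^{-2}\ln(1/\delta)\rceil$. By Bernstein's inequality, $|\langle v_i,v_j\rangle-r_{ij}|\le\epsilon/2$ with probability at least $1-\delta$. Round each $v_i$ to an $\epsilon/4$-net of the unit sphere with at most $(9/\epsilon)^N$ points, and output the Gram matrix. This attains the number of bits stated for $p\ge4$.

### C. An Asymptotically Optimal Correlator

Put

$$\Delta=\frac{\Lambda^{-1/4}}{\ln\Lambda},\qquad N=\Big\lfloor\frac{k}{\log_2(9/\Delta)}\Big\rfloor=\frac{1+o(1)}{\sigma^2}.$$

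Sensor $i$ rounds $v_i$ to the nearest point $y_i$ of a uniformly shifted copy of $(\Delta/\sqrt N)\mathbb Z^N$. The shifts are independent and form the seed. Every cell used lies in the ball of radius 2. A volume count shows that there are at most $(9/\Delta)^N\le2^k$ such cells.

This is subtractive dithering [12]. The errors $n_i=y_i-v_i$ are uniform on a centered cube, and are independent of each other and of the signals. Let $D=E|n_i|^2=\Delta^2/12$. For a large absolute constant $C_0\ge1$, define

$$\ell=D\max\{0,\,1-C_0\sqrt{p/N}\},\qquad d_i=|y_i|^2-\ell,\qquad\hat r_{ij}=\frac{\langle y_i,y_j\rangle}{\sqrt{d_id_j}},$$

with $\hat r_{ij}$ clipped to $[-1,1]$. For large $\Lambda$, all $d_i$ lie in $[1/2,2]$.

*Validity.* If the Gram matrix of the $y_i$ is $\succeq\ell I$, then clipping is inactive and $\hat R\succeq0$. This always holds when $\ell=0$, and in particular when $p\ge k$.

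If $\ell>0$, then $p<N$. Condition on the signals, and let $\Pi_0$ be an orthogonal projector of rank $N-p$ that annihilates every $v_i$. For a unit vector $w\in\mathbb R^p$,

$$\Big|\sum_iw_iy_i\Big|^2\ge\Big|\Pi_0\sum_iw_in_i\Big|^2.$$

The vector $\sum_iw_in_i$ has independent centered coordinates, with variance $D/N$ and sub-Gaussian norm $O(\sqrt{D/N})$. By the Hanson–Wright inequality [13], the right side is within $CD\sqrt{p/N}$ of $D(1-p/N)$, except with probability $2\cdot81^{-p}$. A $1/4$-net of $9^p$ points extends this to all $w$, with $C$ doubled. For $C_0=2C+1$ we obtain $\Pr(\hat R\succeq0)\ge1-2\cdot9^{-p}$.

*Risk.* Direct variance calculations give

$$\|\langle y_i,y_j\rangle-\langle v_i,v_j\rangle\|_2\le\frac{C\Delta}{\sqrt N},\qquad\|d_i-1\|_2\le\frac{C\Delta}{\sqrt N}+(D-\ell)\le\frac{C(\Delta+\Delta^2\sqrt\Lambda)}{\sqrt N}.$$

Hence $\|\hat r_{ij}-\langle v_i,v_j\rangle\|_2=o(N^{-1/2})$.

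Expand $\langle v_i,v_j\rangle-r_{ij}$ in the errors of the three sample second moments. The linear term has variance $(1-r_{ij}^2)^2/N$. Since $\langle v_i,v_j\rangle$ is bounded, the remainder is at most a constant times the sum of the squared errors, so its $L^2$ norm is $O(1/N)$. The risk is thus at most $(1+o(1))\sigma^2$.

Now let the seed select PCC instead with probability $\beta-2\cdot9^{-p}$. The result is $\beta$-valid and has risk at most $(1-\beta+o(1))\sigma^2$, because $1/k=o(\sigma^2)$. This proves the upper bounds in Theorem 2. Restricting the guaranteed design for $\max(p,k)$ sensors to $p$ of them gives the risk bound $O((\ln k)/k)$ in Theorem 1.

## III. Counterexamples

Given an accurate correlator with too few bits, we now construct inputs on which its output is not PSD.

### A. Four Sensors

Consider a guaranteed $(\epsilon,\delta)$-accurate correlator, and keep only four of its sensors. We suppress $U$ from the notation. All conditional laws and information quantities below are also conditioned on $U$.

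Apply the layer decomposition with $\alpha=1/2$ and $M=f_1(G_0)$. Put $\eta=512\epsilon\le1/4$. We prove that

$$m_j\ge\frac{\ln(1/\delta)}{100\,\eta^2}\qquad\text{whenever }\eta\le2^{-j}\le\tfrac12. \tag{5}$$

There are $\lfloor\log_2(1/\eta)\rfloor\ge\frac16\log_2(1/\epsilon)$ such layers. Thus (4) and (5) complete the proof of Theorem 1.

*Step 1: a fourth sensor forces approximate linearity.* A PSD matrix with unit diagonal satisfies

$$\Big(\sum_{i\le3}c_i\hat r_{i4}\Big)^2\le\sum_{i,l\le3}c_ic_l\hat r_{il}. \tag{6}$$

Suppose that $x_1,x_2,x_3$ follow the Gaussian model, with $\sum c_ix_i=0$ and $|c_i|\le1$. Whenever their three estimates are within $\epsilon$ of the true correlations, the right side of (6) is at most $6\epsilon$. For a relation with two terms it is at most $2\epsilon$. These bounds hold *whatever the fourth input is*. The idea that four points force linearity is classical in distance geometry [14].

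*Step 2: the input.* Fix $j$ as in (5), and write $t=2^{-j}$ and $Y=Y_j$. Draw $H_1,\dots,H_4$ independently from the conditional law of $G_j$ given $V_j$. Each $H_l$ is standard and independent of $(Y,U)$. By (3), almost surely,

$$f_1(\sqrt{1-t}\,Y+\sqrt t\,H_l)=M,\qquad l=1,\dots,4. \tag{7}$$

Independently of all this, take jointly Gaussian standard vectors $Z_1,Z_2,Z_3$ with pairwise cross-covariance $-\frac12I_N$. Set

$$X_l=\sqrt{1-\eta}\,Z_l+\sqrt\eta\,H_l,\qquad l=1,2,3.$$

The counterexample will be $(X_1,X_2,X_3,H_4)$. Write $F_i(x)=K_{i4}(f_i(x),f_4(H_4))$, and consider the estimates produced by the following auxiliary inputs.

| Inputs | Sensors | Number of estimates |
|---|---|---|
| $(\sqrt{1-t}\,Y+\sqrt t\,H_l,\ Y,\ H_l)$, $l\le4$ | $1,2,3$ | 12 |
| $(H_4,H_4)$ | $3,4$ | 1 |
| $(X_l,Z_l,H_l)$, $l\le3$ | $1,2,3$ | 9 |
| $(Z_l,H_4)$, $l\le3$ | $2,4$ | 3 |
| $(X_l,X_l)$, $l=2,3$ | $1,l$ | 2 |

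Each listed input, taken alone, follows the Gaussian model and is independent of $U$. With probability at least $1-27\delta$, all 27 estimates therefore have error at most $\epsilon$. Work on this event.

The first row, together with (6) and (7), gives

$$\sqrt t\,|F_3(H_l)-F_3(H_4)|\le2\sqrt{6\epsilon}.$$

The second row gives $F_3(H_4)\ge1-\epsilon$. The third and fourth give

$$F_1(X_l)\ge\sqrt\eta\,F_3(H_l)-\epsilon-\sqrt{6\epsilon}.$$

The last gives $|F_l(X_l)-F_1(X_l)|\le\sqrt{2\epsilon}$. Since $\eta\le t$, we conclude that

$$F_l(X_l)\ge\sqrt\eta-2\epsilon-(3\sqrt6+\sqrt2)\sqrt\epsilon>13.6\sqrt\epsilon,\qquad l=1,2,3.$$

Now apply (6) to $(X_1,X_2,X_3,H_4)$ with $c_1=c_2=c_3=1$. This yields

$$3+2(\hat r_{12}+\hat r_{13}+\hat r_{23})>1664\,\epsilon>3\eta+6\epsilon.$$

Hence one of these three estimates exceeds $r_0+\epsilon$, where $r_0=-(1-\eta)/2$. For some fixed pair, this happens with probability at least $(1-27\delta)/3\ge0.24$. All three input pairs have the same law, so we write the next step for $(X_1,X_2)$.

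*Step 3: each pair is nearly Gaussian.* Let $\xi_0,\xi_1,\xi_2$ be fresh independent standard vectors. Put

$$\lambda=\frac{2\eta}{1+\eta}\le\frac12,\qquad\tilde H_l=\sqrt\lambda\,H_l+\sqrt{1-\lambda}\,\xi_l.$$

Then $(X_1,X_2)$ has the law of

$$\sqrt{\tfrac{1+\eta}2}\,(\tilde H_1,\tilde H_2)+\sqrt{\tfrac{1-\eta}2}\,(\xi_0,-\xi_0).$$

If $\tilde H_1$ and $\tilde H_2$ were independent, this would be the Gaussian model with correlation $r_0$. By data processing, its divergence from that model is at most

$$I(\tilde H_1;\tilde H_2)\le\lambda I(H_1;\tilde H_2)\le\lambda I(V_j;\tilde H_2)\le2\lambda^2m_j\le8\eta^2m_j.$$

The first inequality is (2), and the second uses conditional independence given $V_j$. The third is (2) again, since $(V_j,\tilde H_2)$ has the law of $(V_j,\sqrt{2\lambda}\,W_j+\sqrt{1-2\lambda}\,\xi_2)$.

Under the Gaussian model, the estimate exceeds $r_0+\epsilon$ with probability at most $\delta$. By (1),

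$$8\eta^2m_j\ge0.24\ln(1/\delta)-\ln2\ge0.08\ln(1/\delta).$$

This proves (5). ∎

### B. Large Arrays

For Theorem 2 the counterexample must itself follow the Gaussian model. Fix $0<\alpha\le1/8$, and put $t_*=\Lambda^{\alpha-1/2}$ and $s=8/\alpha$. From here on, $c$ and $C$ denote positive constants depending only on $\alpha$, and $\Lambda$ is large.

The following lemma is proved in Appendix A. Outside a limited number of directions, it gives a test vector that one sensor's message cannot tell from the signal in conditional mean, while two other sensors see mean zero.

**Lemma 1.** *Let $x',x''$ be independent standard vectors, let $Z=(x'+x'')/\sqrt2$, and let $M$ be a $k$-bit function of $Z$. There are a matrix $0\preceq A\preceq I$ and a centered vector $\psi=\psi(x',x'')\in\mathbb R^N$ such that*

1. $\operatorname{tr}A\le1/((1-3\alpha)\sigma^2)$;
2. $E[\psi\mid M]=(I-A)E[Z\mid M]$ *and* $E[\psi\mid x']=E[\psi\mid x'']=0$;
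3. $\|\langle v,\psi\rangle\|_s\le C|v|/\sqrt{t_*}$ *for all* $v$, *and* $\|\,|\psi|\,\|_s\le C\sqrt{k/t_*}$.

Let $B=\lceil\ln^2\Lambda\rceil$ and $q=\lfloor\Lambda/(3B)\rfloor$. A *block* consists of $q$ main sensors and $q$ couples of auxiliary sensors. Match the couples to the main sensors uniformly at random. Main sensor $a$ and its couple $(a',a'')$ form *group* $a$.

Put $\rho_*=2\pi\sigma/\alpha=o(1)$, and independently draw $\rho\in[0,\rho_*]$ from the density

$$w(\rho)=\frac2{\rho_*}\sin^2\frac{\pi\rho}{\rho_*}.$$

Let $\xi$ and all auxiliary inputs be independent standard vectors, and set

$$Z_a=\frac{x_{a'}+x_{a''}}{\sqrt2},\qquad x_a=\sqrt\rho\,\xi+\sqrt{1-\rho}\,Z_a.$$

Given $\rho$ and the matching, this input follows the Gaussian model.

Fix the seed, and let avg denote the average over $a\ne b$. Define $e_0=\operatorname{avg}E(\hat r_{ab}-\rho)^2$. Let $e_1$ be the sum of the nine mean-square errors between two groups, averaged over pairs of groups, plus the sum of the three within a group, averaged over groups.

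**Lemma 2.** *If $e_0\le(1-4\alpha)^2\sigma^2$ and $e_1\le\sigma^2/\alpha$, then the estimate for the block fails to be PSD with probability at least $c/\ln\Lambda$.*

*Proof. Step 1: the test statistic.* Let $\mathcal F$ be generated by $\rho$, $\xi$ and the matching. Given $\mathcal F$, the groups are independent, and $M_a$ is a $k$-bit function of $Z_a$. Lemma 1 supplies $A_a$ and $\psi_a$. The matrices $A_a$ do not depend on the matching.

Let $\bar A$ be their average. Let $\Pi$ be the spectral projector of $\bar A$ for $[0,1-\alpha]$. Let $Q$ be the inverse of $I-\bar A$ on the range of $\Pi$, and zero on the orthogonal complement. Then

$$\|Q\|\le\frac1\alpha,\qquad\operatorname{rank}(I-\Pi)\le\frac{\operatorname{tr}\bar A}{1-\alpha}\le\frac1{(1-4\alpha)\sigma^2}. \tag{8}$$

Define

$$\Psi_a=Q\big(\psi_a+(A_a-\bar A)Z_a\big),\qquad S_{ab}=\langle\Psi_a,\Psi_b\rangle\ \ (a\ne b),\qquad S_{aa}=0.$$

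Since $\operatorname{tr}A_a\le Ck$, the vectors $\Psi_a$ also satisfy part 3 of Lemma 1, conditionally on $\mathcal F$.

Let $u_a$ have entry $1$ at sensor $a$, entry $-1/\sqrt2$ at $a'$ and $a''$, and zeros elsewhere. Put

$$T_{ab}=u_a^T\hat Ru_b,\qquad\Xi=\operatorname{avg}T_{ab}S_{ab},\qquad\mu=E[\Xi\mid\mathcal F].$$

The true values $u_a^TRu_b$ lie in $[0,2\rho]$, including when $a=b$. The bound on $e_1$ therefore gives

$$\operatorname{avg}ET_{ab}^2+\frac1q\sum_aET_{aa}^2\le C\sigma^2. \tag{9}$$

If the estimate is PSD, so is $T$, and $\operatorname{tr}(TS)\le\|S\|\operatorname{tr}T$. In that case

$$\mu\le\Theta:=|\Xi-\mu|+\frac{\|S\|}{q(q-1)}\sum_a|T_{aa}|. \tag{10}$$

Appendix B shows that

$$E\Theta\le C\Lambda^{-\alpha/2}. \tag{11}$$

It remains to show that $\mu$ is often large.

*Step 2: terms involving auxiliary sensors.* Put $\phi_a=\Pi Z_a$, and put $\phi_i=Q(A_a-\bar A)x_i/\sqrt2$ for $i\in\{a',a''\}$. By part 2 of Lemma 1, every sensor $i$ of group $a$ satisfies

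$$E[\Psi_a\mid M_i,\mathcal F]=E[\phi_i\mid M_i,\mathcal F].$$

These vectors are centered. For a sensor $l$ of another group $b$, conditional independence thus gives

$$E[\hat r_{il}S_{ab}\mid\mathcal F]=E[(\hat r_{il}-r_{il})\langle\phi_i,\phi_l\rangle\mid\mathcal F]. \tag{12}$$

Given $\mathcal F$, each $\phi_i$ is a matrix of norm at most $1/\alpha$ applied to a standard vector $z$ that determines $M_i$. The covariance of $E[z\mid M_i]$ has norm at most 1. Its trace is at most $2I(z;M_i)\le2k\ln2$. Replace $\phi_i$ and $\phi_l$ by their conditional means given the messages, and apply the Cauchy–Schwarz inequality. For any two such matrices, the right side of (12) is then at most

$$C\sqrt k\;E[(\hat r_{il}-r_{il})^2\mid\mathcal F]^{1/2} \tag{13}$$

in absolute value. In particular, $E\mu^2\le Cke_1\le C\ln\Lambda$.

Suppose that $l$ is auxiliary. Fix $\rho$, $\xi$, the physical sensors $i,l$, and the group $a$ containing $i$. The group $b\ne a$ containing $l$ is then uniform, and the joint law of $(x_i,x_l)$ does not depend on $b$. The right side of (12) is linear in $A_b-\bar A$, whose average over $b\ne a$ is $-(A_a-\bar A)/(q-1)$. Averaging over the matching therefore improves (13) by the factor $1/(q-1)$. All terms with an auxiliary sensor together contribute $O(\sigma\sqrt k/q)=o(1)$ to $E\mu$. Hence

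$$E\mu=\operatorname{avg}E[(\hat r_{ab}-\rho)\langle\Pi Z_a,Z_b\rangle]+o(1). \tag{14}$$

*Step 3: the main term.* Let $\kappa(\rho)=\operatorname{avg}E[\hat r_{ab}\mid\rho]$. Giving $Z_a$ and $Z_b$ a correlation $\theta$ would change $\rho$ to $\rho+(1-\rho)\theta$. The score of this family at $\theta=0$ is $\langle Z_a,Z_b\rangle$. Therefore

$$\operatorname{avg}E[(\hat r_{ab}-\rho)\langle Z_a,Z_b\rangle]=E[(1-\rho)\kappa'(\rho)].$$

Integrate by parts, as in the van Trees inequality [15]. Since $E(\kappa(\rho)-\rho)^2\le e_0$ and $\int w'^2/w=(2\pi/\rho_*)^2$, the last expression is at least

$$1-\rho_*-\sqrt{e_0}\,(1+2\pi/\rho_*)\ge1-\alpha-o(1).$$

The conditional second moment of $\langle(I-\Pi)Z_a,Z_b\rangle$ equals $\operatorname{rank}(I-\Pi)$. By (8),

$$\big|\operatorname{avg}E[(\hat r_{ab}-\rho)\langle(I-\Pi)Z_a,Z_b\rangle]\big|\le\sqrt{\frac{e_0}{(1-4\alpha)\sigma^2}}\le1-2\alpha.$$

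Thus (14) gives $E\mu\ge\alpha-o(1)$. Together with $E\mu^2\le C\ln\Lambda$ and the Cauchy–Schwarz inequality, this yields $\Pr(\mu>\alpha/2)\ge c/\ln\Lambda$. By (11), $\Pr(\Theta>\alpha/2)\le C\Lambda^{-\alpha/2}$. So (10) fails with probability at least $c/\ln\Lambda$, after decreasing $c$. ∎

We can now finish the proof of Theorem 2. Take a $\beta$-valid correlator with $0\le\beta<1$. We may assume that its risk is at most $\sigma^2$. Run the experiment independently on $B$ disjoint blocks, and feed independent noise to the remaining sensors.

For a given seed, call a block *precise* if it satisfies the hypotheses of Lemma 2. If at least $\alpha B$ blocks are precise, then, given that seed, $\hat R$ is PSD with probability at most

$$(1-c/\ln\Lambda)^{\alpha B}=o(1).$$

The input is a mixture of Gaussian models, so $\beta$-validity implies that such seeds have probability at most $\beta+o(1)$. A uniformly chosen block is therefore precise with probability at most $\beta+\alpha+o(1)$.

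The mean of $e_1$ over the seed is at most $12\sigma^2$, so $\Pr(e_1>\sigma^2/\alpha)\le12\alpha$. It follows that

$$\text{risk}\ \ge\ Ee_0\ \ge\ (1-\beta-13\alpha-o(1))(1-4\alpha)^2\sigma^2.$$

Letting $\Lambda\to\infty$ and then $\alpha\to0$ proves the lower bound. The case $\beta=0$ covers guaranteed correlators. ∎

## IV. Applications of the Results

### A. Sensor Arrays

A correlator cannot combine element-wise decoding, a PSD guarantee and error of order $1/k$ once $p\ge4$. Any two of these are available. PCC lacks only the guarantee, and Section II gives guaranteed element-wise designs. Projecting the PCC matrix onto the correlation matrices in Frobenius norm keeps the mean-square error, averaged over entries, at most $\pi^2/(4k)$, but couples the entries.

The design of Section II-C spends $(\frac14+o(1))\log_2\min(p,k)$ bits per sample. To leading order, a sixteenfold increase in array size costs one more bit per sample, until $p$ reaches $k$. This is a worst-case statement over all $R$, including the singular matrices that arise with fewer sources than sensors and no noise.

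Diagonal loading at the scale of the error does not avoid Theorem 1. If an $(\epsilon,\delta)$-accurate correlator always satisfies $\hat R\succeq-\epsilon I$, then $(\hat R+\epsilon I)/(1+\epsilon)$ is guaranteed and $(2\epsilon,\delta)$-accurate.

### B. Complex Signals

For circular complex Gaussian signals, restrict to real $R$ and take the real part of the Hermitian estimate. This gives a real correlator on $2N$ samples, so the lower bounds of Theorem 1 carry over. They are attained for $p=2$ by the complex PCC of [2], and for $p\ge4$ by the construction of Section II-B on the complex sphere. The case of three complex signals is not settled here. PCC fails there [2], but our argument needs a fourth sensor.

## Appendix A: Proof of Lemma 1

Apply the layer decomposition to $G_0=Z$. The number $J$ of indices $j\ge0$ with $t_j\ge t_*$ satisfies

$$\alpha J\ge(1-\alpha)(\tfrac12-\alpha)\ln\Lambda.$$

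Let $\hat G_j=E[G_j\mid V_j]$. Since $E[W_j\mid V_j]=\sqrt\alpha\,\hat G_j$, we have $\alpha E|\hat G_j|^2\le2m_j$. By (4), one of these $J$ indices satisfies

$$E|\hat G_j|^2\le\frac{2k\ln2}{\alpha J}\le\frac1{(1-3\alpha)\sigma^2}.$$

Take the first such index, write $\hat G=\hat G_j$ and $t=t_j$, and put

$$A=E\hat G\hat G^T,\qquad g(Z)=t^{-1/2}E[\hat G\mid Z]-AZ.$$

Then $0\preceq A\preceq I$, and part 1 holds.

By (3), $E\hat GZ^T=\sqrt t\,A$. Hence $g$ is orthogonal to all constant and linear functions. Since $E[G_j\mid Z]=\sqrt t\,Z$, we also have

$$E[g\mid M]=(I-A)E[Z\mid M].$$

Next we bound the moments of $g$. Jensen's inequality gives $\|\langle v,\hat G\rangle\|_s\le C|v|$. Let $\omega$ be the conditional probability of the observed message given $W_0,\dots,W_{j-1}$. The law of $G_j$ given $V_j$ has divergence $\ln(1/\omega)$ from the standard law, so $|\hat G|^2\le2\ln(1/\omega)$. Moreover, $\Pr(\omega<2^{-k}e^{-y})\le e^{-y}$ for $y\ge0$. Thus $\|\,|\hat G|\,\|_s\le C\sqrt k$. Since $\operatorname{tr}A^2\le Ck$, the function $g$ satisfies both bounds in part 3.

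Let $P_\theta g(z)=Eg(\theta z+\sqrt{1-\theta^2}\,\xi)$, with $\xi$ standard. This operator is a contraction on $L^s$ and multiplies Hermite components of degree $d$ by $\theta^d$. Nelson's hypercontractivity theorem (see [9]) states that $\|P_{\theta_0}f\|_s\le\|f\|_2$ for $\theta_0=(s-1)^{-1/2}$. It extends to vector-valued $f$ because $|P_\theta f|\le P_\theta|f|$. As $g$ has only degrees $d\ge2$,

$$\|P_\theta g\|_s\le(s-1)\theta^2\|g\|_s,\qquad0\le\theta\le1.$$

Indeed, for $\theta<\theta_0$ write $P_\theta=P_{\theta_0}P_{\theta/\theta_0}$, and otherwise use contraction. The same bound holds for $\langle v,g\rangle$. Hence the series

$$h=\sum_{l\ge0}2^lP_{2^{-l}}g$$

converges in $L^s$. Its sum is centered, satisfies part 3, and solves $h-2P_{1/2}h=g$. Finally, set

$$\psi=h(Z)-P_{1/\sqrt2}h(x')-P_{1/\sqrt2}h(x'').$$

Then $E[\psi\mid x']=E[\psi\mid x'']=0$ and $E[\psi\mid Z]=(h-2P_{1/2}h)(Z)=g(Z)$. Parts 2 and 3 follow. ∎

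## Appendix B: Proof of (11)

First condition on $\mathcal F$. Independence and part 3 of Lemma 1 give

$$\|S_{ab}\|_s\le C\sqrt k/t_*. \tag{15}$$

For at most $q$ independent random vectors $z_a$, Rudelson's inequality [16], applied after symmetrization in their span, gives

$$E\Big\|\sum_az_az_a^T\Big\|\le2\Big\|\sum_aEz_az_a^T\Big\|+C\ln q\;E\max_a|z_a|^2. \tag{16}$$

Fix a set $L$ of groups, and let $\Gamma=\|\sum_{b\notin L}\Psi_b\Psi_b^T\|$. Since $q\le k$, inequality (16) yields

$$E\Gamma\le C(\ln q)\,q^{2/s}k/t_*.$$

Given the vectors $\Psi_b$ with $b\notin L$, the rows $z_a=(S_{ab})_{b\notin L}$, $a\in L$, are independent. Their second-moment matrices have norm at most $C\Gamma/t_*$. By (15), $E\max_a|z_a|^2\le Cq^{1+4/s}k/t_*^2$. A second use of (16) bounds the expected squared norm of the $L\times L^c$ block of $S$ by $C(\ln q)q^{1+4/s}k/t_*^2$.

Since $S$ has zero diagonal, it is four times the average of these blocks, padded with zeros, over all sets $L$. Therefore

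$$E\|S\|^2\le C(\ln q)\,q^{1+4/s}k/t_*^2.$$

Now remove the conditioning. By (9) and the Cauchy–Schwarz inequality, the second term of $\Theta$ has mean at most

$$C\sqrt{\ln q}\;q^{-1/2+2/s}\,\sigma\sqrt k/t_*. \tag{17}$$

For the first term, reveal the groups one at a time after $\mathcal F$, and write $\Xi-\mu=\sum_a\zeta_a$ as a sum of martingale differences. Only the terms of $\Xi$ involving group $a$ contribute to $\zeta_a$. With $1/\nu=1/2+1/s$, it follows that

$$E|\zeta_a|^\nu\le\Big(\frac4q\Big)^\nu\frac1{q-1}\sum_{b\ne a}E|T_{ab}S_{ab}|^\nu.$$

The von Bahr–Esseen inequality [17] states that $E|\sum_a\zeta_a|^\nu\le2\sum_aE|\zeta_a|^\nu$ for $1\le\nu\le2$. Combining it with Hölder's inequality, (9) and (15), we obtain

$$E|\Xi-\mu|\le Cq^{-1/2+1/s}\,\sigma\sqrt k/t_*. \tag{18}$$

Recall that $q=\Lambda^{1-o(1)}$, $\sigma\sqrt k=\Lambda^{o(1)}$, $t_*=\Lambda^{\alpha-1/2}$ and $2/s=\alpha/4$. Both (17) and (18) are thus at most $\Lambda^{-3\alpha/4+o(1)}$, which proves (11). ∎
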